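# RCPC with Three Provisos: A Short Proof of Soundness under Orientation Unfaithfulness

Claude

*Autonomous unpublished manuscript*

The conservative PC algorithm (CPC) replaces **faithfulness** by the weaker assumption of adjacency faithfulness [Ramsey et al. '06]. Lee and Kocaoglu add two rules, R5 and R6, and state that the resulting algorithm, RCPC, is still sound [Lee and Kocaoglu]. We give a short proof from a topological order of the true graph. It uses no analysis of cancelled paths and no outside theorem.

**Taken word for word, the printed rules are not sound**, so our theorem carries three provisos. Two fix the reading of R5, and the third restricts the path used in R6. Two examples show that none can be dropped. The assumptions on the distribution and the conclusion are those of the original theorem.

## Causal Inference Fundamentals

Let $G$ be the true directed acyclic graph (DAG) on a finite set of variables with distribution $P$. Write $Pa(Y)$ for the parents of $Y$ in $G$.

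- **Causal Markov condition.** Given its parents, each variable is independent of its other non-descendants.
- **Adjacency faithfulness.** No set of other variables makes two adjacent variables independent.
- **Active paths** [Pearl '09]. A path is active relative to $S$ when its non-colliders lie outside $S$ and each of its colliders lies in $S$ or has a descendant in $S$. We call the statement $(X \perp\!\!\!\perp Y \mid S)$ *d-connected* if $G$ has such a path between $X$ and $Y$.
- **Extended patterns** [Ramsey et al. '06]. A triple $\langle X,T,Y\rangle$ is *unshielded* if $T$ is adjacent to two distinct, nonadjacent vertices $X$ and $Y$. An extended pattern $H$ is a partially directed graph in which some unshielded triples are *marked*. It *represents* $G$ if:
  - $H$ and $G$ have the same adjacencies;
  - every arrow of $H$ is in $G$;
  - every unshielded collider of $G$ is marked or oriented as a collider in $H$.
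- **Clear triples and walks.** A triple of $H$ is *clear* if it is unshielded, unmarked and not oriented as a collider. A walk is *clear* if every three consecutive vertices form a clear triple.

## CPC Algorithm [Ramsey et al. '06]

**Step 1.** Let $H$ be the complete undirected graph.

**Step 2.** Delete $X - Y$ whenever some set of current neighbours of $X$, or of $Y$, makes the two independent. Continue until no deletion is possible. In the resulting graph, call $S$ a *separating set* of nonadjacent $X,Y$ if it consists of neighbours of $X$, or of neighbours of $Y$, and $X \perp\!\!\!\perp Y \mid S$ holds.

**Step 3.** Hold a *vote* on each unshielded triple $\langle X,T,Y\rangle$ among the separating sets of $X,Y$. If none contains $T$, orient $X \to T \leftarrow Y$. If all contain $T$, leave the triple unmarked. Otherwise mark it.

**Step 4.** Repeatedly orient $X - Y$ as $X \to Y$ by the rules of [Meek '95]:

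- **R1:** $U \to X$, and $\langle U,X,Y\rangle$ is clear.
- **R2:** $X \to U \to Y$.
- **R3:** $U \to Y \leftarrow W$, and $\langle U,X,W\rangle$ is clear.
- **R4:** $U \to W \to Y$, and $\langle U,X,Y\rangle$ is clear.

Meek's R3 and R4 have further hypotheses. Our proof holds with or without them.

## Unfaithful Independences

An independence can hold in $P$ although it is d-connected. Lee and Kocaoglu then call its active paths **cancelled**. They write

$$Path(A,C,B) \subseteq_C Path(X,Y,J)$$

when the cancelled paths between $A$ and $C$ relative to $B$ lie along every active path between $X$ and $Y$ relative to $J$. RCPC uses this relation to label statements **NM** (non-Markov), and labelled statements are left out of later votes.

## Revised CPC (RCPC) Algorithm

After Step 4, apply the following operations, in any order, until nothing changes.

**R5.** Let $\langle A,B,C\rangle$ be a marked triple.

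- **(a)** If $H$ has $A \to B \leftarrow C$, remove the mark. For each $S$ containing $B$, label $(A \perp\!\!\!\perp C \mid S)$ as NM, and label each $(X \perp\!\!\!\perp Y \mid S)$ with $Path(A,C,B) \subseteq_C Path(X,Y,S)$.
- **(b)** If $H$ has $A \leftarrow B$ or $B \to C$, remove the mark. For each $S$ omitting $B$, label $(A \perp\!\!\!\perp C \mid S)$ as NM, and label each $(X \perp\!\!\!\perp Y \mid S)$ with $Path(A,C,\emptyset) \subseteq_C Path(X,Y,S)$.
- **(c)** Vote again, using only the separating sets of $A,C$ whose statements are unlabelled. If none contains $B$, orient $A \to B \leftarrow C$ and keep the mark. If all contain $B$, remove the mark.

**R6.** Apply R1–R4, and also the following *cycle clause*. Suppose $A \to T - C$ is marked, there is a directed path $Q \to \cdots \to A$, and there is a clear walk $T, C, \ldots, Q$. Then orient $C \to T$ and keep the mark.

These are the rules of [Lee and Kocaoglu] under the following provisos.

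1. **Case (b) applies only to oriented non-colliders.** The original introduces it with a bare "else", which would also cover undecided triples.
2. **The relation $\subseteq_C$ is not vacuous.** It is accepted only if $G$ has at least one active path between $X$ and $Y$ relative to the given set. Any implementation of the test with this property is covered.
3. **The walk in the cycle clause is clear.** The original asks for an undirected path $p$ from $C$ to $Q$ with no marked triple along it. We require the consecutive triples of $T,C,\ldots,Q$, including the first, to be unshielded as well as unmarked. We do not need $p$ to be undirected. The closing remark shows that chords within $p$ can also be allowed.

**Theorem.** *Assume the causal Markov condition, adjacency faithfulness and a perfect conditional independence oracle. Then RCPC, with Provisos 1–3, halts and returns an extended pattern that represents the true DAG.*

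Order the vertices so that every edge of $G$ points from a lower vertex to a higher one.

**Lemma 1.** *If $X<Y$ are nonadjacent in $G$, then $(X \perp\!\!\!\perp Y \mid Pa(Y))$ holds and is not d-connected.*

*Proof.* It holds by the Markov condition, since $X$ is neither a parent nor a descendant of $Y$. A path from $Y$ to $X$ that begins $Y \leftarrow U$ is blocked by the non-collider $U \in Pa(Y)$. A path that begins $Y \to U$ cannot stay directed all the way to the lower vertex $X$. Its first collider is higher than $Y$, so neither that collider nor any descendant of it is in $Pa(Y)$. ∎

**Lemma 2.** *If $H$ represents $G$, the highest vertex of a clear walk is one of its ends.*

*Proof.* Otherwise both of its neighbours on the walk point into it in $G$. This gives an unshielded collider of $G$ that is neither marked nor oriented as a collider in $H$. ∎

**Proof of the theorem.** By adjacency faithfulness, Step 2 deletes no edge of $G$, so $Pa(Y)$ always consists of neighbours of $Y$. By Lemma 1, Step 2 therefore deletes the edge between each pair $X<Y$ nonadjacent in $G$, and $Pa(Y)$ is a separating set of that pair.

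Regard Step 3 as first marking every unshielded triple and then removing the marks that the votes settle. Once all triples are marked, we have:

> **(I)** $H$ represents $G$.  **(II)** Every NM statement is d-connected.

Each of the three kinds of operation preserves both properties.

*Votes (Step 3 and R5(c)).* Consider $\langle X,T,Y\rangle$ with $X<Y$. By Lemma 1 and (II), the set $Pa(Y)$ takes part in the vote. By Lemma 1 it blocks the path $X,T,Y$, so the triple is a collider of $G$ exactly when $T \notin Pa(Y)$. A unanimous vote agrees with $Pa(Y)$ and is therefore correct.

*Labels (R5(a) and (b)).* By (I), the triple is a collider of $G$ in case (a), where it stays oriented as one, and a non-collider of $G$ in case (b). So removing the mark preserves (I). The path $A,B,C$ is active relative to every $S$ containing $B$ in case (a), and every $S$ omitting $B$ in case (b). The remaining labelled statements are d-connected by Proviso 2. So (II) is preserved.

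*Arrows (Step 4 and R6).* By (I) and Lemma 2:

- R1: $U < X \le \max(U,Y)$, so $X<Y$.
- R2: $X<U<Y$.
- R3: $X \le \max(U,W) < Y$.
- R4: $X \le \max(U,Y) = Y$.
- Cycle clause: $Q \le A < T$, so $C \le \max(T,Q) = T$.

Each new arrow thus points from the lower to the higher end of an edge of $G$, and so belongs to $G$.

Every change orients an edge, removes a mark or adds a label, and none is ever undone. Hence the algorithm halts, and (I) holds for its output. ∎

**Earlier arguments.** The parent set as a correct voter comes from the proof for CPC in [Ramsey et al. '06, Theorem 1]. That proof quotes the correctness of Steps 2 and 4 from [Spirtes et al. '01] and [Meek '95]. Parent statements indexed by a topological order are also central to [Jahn et al. '26]. Taking the highest vertex is the device of [Meek '95, Lemma 2]. What we add is invariant (II), which reduces the NM labels to the fact that the correct voter is never excluded, and the use of one lemma for R1, R3, R4 and the cycle clause.

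The version of [Lee and Kocaoglu] available to us is a poster that states the theorem without proof. We have not seen a longer version, and our comments on wording refer to the poster.

## Example 1 (Provisos 1 and 3 Are Needed)

Both examples use the familiar devices of shared bits and exclusive-or. Every edge receives its own independent fair bit, which is a coordinate of its two endpoints and of no other variable. This ensures adjacency faithfulness, because that bit remains fair given any set of other variables.

Let $G$ and $G'$ share the arrows

$$W \to A,\qquad Q \to A,\qquad A \to T,\qquad Q \to T.$$

In addition, $G$ has $Q \to C \leftarrow T$, while $G'$ has $Q \leftarrow C \to T$. Take four more independent fair bits $x,y,r,s$, and let the variables carry these coordinates besides their edge bits:

| $W$ | $Q$ | $A$ | $T$ | $C$ |
|---|---|---|---|---|
| $x,\ s$ | $y,\ r$ | $x\oplus y,\ r,\ s$ | $s$ | $r$ |

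Use the order $W,Q,A,T,C$ for $G$ and $W,C,Q,A,T$ for $G'$. In both cases each variable is a function of its parents and of fresh independent bits. So the same distribution is Markov and adjacency faithful to both DAGs.

Step 3 treats the four unshielded triples as follows.

- $\langle W,A,Q\rangle$ becomes a collider, since $x\oplus y$ makes $W,Q$ dependent given any set containing $A$.
- $\langle W,A,T\rangle$ is clear, since $s$ makes $W,T$ dependent given any set omitting $A$.
- $\langle A,Q,C\rangle$ is clear, since $r$ makes $A,C$ dependent given any set omitting $Q$.
- $\langle A,T,C\rangle$ is marked, since both $\{Q\}$ and $\{Q,T\}$ separate $A$ from $C$.

Step 4 adds $A \to T$ by R1 and $Q \to T$ by R2. The edges $Q - C$ and $T - C$ stay undirected, because Steps 1–4 are sound for both DAGs and the DAGs disagree on these edges.

**Without Proviso 1,** the "else" case unmarks $\langle A,T,C\rangle$, and R1 then orients $T \to C$. This is wrong for $G'$.

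**Without Proviso 3,** R5 changes nothing, and the printed cycle clause applies with the undirected path $Q - C$ and the directed path $Q \to A$. No triple in the graph is marked except $\langle A,T,C\rangle$ itself. The clause orients $C \to T$, which is wrong for $G$. Proviso 3 prevents this because $\langle T,C,Q\rangle$ is shielded.

## Example 2 (Proviso 2 Is Needed)

Let $G$ consist of $A \to B \to C \leftarrow D$ and a separate component $X \to Z \leftarrow Y$. Besides the edge bits, give $B$ a fresh fair bit $x$, give $D$ a fresh fair bit $y$, and give $C$ the bit $x \oplus y$. Both assumptions hold, as in Example 1.

Step 3 orients $B \to C \leftarrow D$. It marks $\langle A,B,C\rangle$ and $\langle X,Z,Y\rangle$, because in each triple the ends are independent both marginally and given the middle vertex. R5(b) then applies to $\langle A,B,C\rangle$.

No path between $X$ and $Y$ is active relative to $\emptyset$. A vacuous reading of $\subseteq_C$ therefore labels $(X \perp\!\!\!\perp Y \mid \emptyset)$ as NM. The statement $(X \perp\!\!\!\perp Y \mid Z)$ stays unlabelled, since its active path lies in a different component from $A \to B \to C$. So $\{Z\}$ is the only voter left, and R5(c) unmarks $\langle X,Z,Y\rangle$. The output does not represent $G$.

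## Remark (Chords within the Path of R6 Are Harmless)

This remark is not needed for the theorem. It shows that our cycle clause covers more of the printed one than Proviso 3 suggests.

*Suppose R1–R3 have been exhausted, $T - C$ is undirected, and $p$ is an undirected path from $C$ to $Q$ avoiding $T$. Suppose also that $C$ is the only neighbour of $T$ on $p$, and that no triple formed from $T$ and the vertices of $p$ is marked. Then there is a clear walk $T,C,\ldots,Q$.*

*Proof.* Take a shortest path from $C$ to $Q$ among the vertices of $p$, ignoring directions, and put $T$ in front. Its consecutive triples are unshielded and unmarked, and the first is not a collider because $T - C$ is undirected.

It remains to exclude an unshielded collider $U \to M \leftarrow U'$ among the vertices of $p$. We argue as in [Meek '95, Lemma 1]. Let $M - N$ be an edge of $p$, so that $N \ne U,U'$. By R1, $N$ is adjacent to both $U$ and $U'$. By R2, neither of these edges points out of $N$. By R3 they are not both undirected, and by R1 they are then both directed. Hence $U \to N \leftarrow U'$. Repeating this step along $p$ towards $U$ eventually forces $N = U$, a contradiction. ∎

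## References

E. Jahn, V. Chandrasekaran, F. Eberhardt and L. Schulman. "Causal discovery with false positive error control." arXiv:2611.25376, 2026.

K. Lee and M. Kocaoglu. "RCPC: A sound causal discovery algorithm under orientation unfaithfulness." Poster, Purdue University.

C. Meek. "Causal inference and causal explanation with background knowledge." Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence, 1995.

J. Pearl. Causality: Models, Reasoning and Inference. Cambridge University Press, 2009.

J. Ramsey, P. Spirtes and J. Zhang. "Adjacency-faithfulness and conservative causal inference." Proceedings of the Twenty-Second Conference on Uncertainty in Artificial Intelligence, 2006.

P. Spirtes, C. Glymour and R. Scheines. Causation, Prediction, and Search. MIT Press, 2001.
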